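# Local differential privacy: the price of model selection in a bounded orthonormal system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation in $\mathbb L^2$ under local $\alpha$-differential privacy, $\alpha\le1$, when neither the mechanism nor the estimator knows which of several models fits the data. The models are spanned by finite subsets of a uniformly bounded orthonormal system, such as the trigonometric basis. For every finite family of such models and all sufficiently small target accuracies, we determine up to logarithmic factors the sample size at which an oracle inequality becomes possible. For a common accuracy $\varepsilon$ the condition is
$$n\alpha^2\varepsilon^2\gtrsim\max_t\,t^2A_t^{1/t},$$
where $A_t$ counts the sets of $t$ basis functions that lie in a common model. It is necessary for fully interactive mechanisms and is attained with logarithmically many rounds. A different formula governs non-interactive mechanisms. Adaptation can therefore cost a power of $n$. For anisotropic Sobolev classes with unknown axes we obtain both minimax rates up to logarithms. They differ polynomially, and the interactive rate has a new elbow.

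## 1. Introduction

**Problem statement.** Each of $n$ data holders owns one observation from a density $f$ and publishes a randomised view of it. Butucea, Dubois, Kroll and Saumard [BDKS20] constructed one mechanism and one estimator that are optimal over a scale of Besov classes, up to logarithms and for bounded $\alpha$. They also observed that privacy acts on these classes like an inverse problem with degree of ill-posedness $1/2$.

Without privacy, adaptation to smoothness is one instance of a general theory of model selection [BBM99]. Under privacy, the mechanism decides what is measured before the right model is known. We ask for which families of models adaptation remains possible, at what price, and whether interaction lowers that price.

**Local differential privacy.** Let $X_1,\dots,X_n$ be independent with density $f$ on a probability space $(\mathcal X,\mu)$. We call *mechanism* any Markov kernel of the form
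$$Q(dz\mid x_1,\dots,x_n)=\prod_{i=1}^nq_i(z,x_i)\,\nu(dz),\qquad 0<q_i(z,x)\le e^\alpha q_i(z,x').\tag{1.1}$$

This includes the *sequentially interactive* $\alpha$-private mechanisms with standard Borel outputs, where $Z_i\sim Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$. For $q_i$ take the density of $Q_i$ with respect to its value at a fixed input, defined along refining finite partitions.

It also includes the *fully interactive* protocols of [JMNR19] with discrete transcripts. There a holder may speak repeatedly, and $q_i$ is the product of the probabilities of the messages of holder $i$.

A mechanism is *non-interactive* if $Z_i\sim Q_i(\cdot\mid X_i,\omega)$ independently, where $\omega$ is public randomness. A *round* is a group of holders who answer in parallel.

**Classical versus private model selection.** Let $(\varphi_k)$ be a countable real orthonormal system in $\mathbb L^2(\mu)$ with
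$$\int\varphi_k\,d\mu=0,\qquad \sup_{k,x}|\varphi_k(x)|\le B.\tag{1.2}$$
A *model* is a finite non-empty set $S$ of indices. Put $\theta_k=\int f\varphi_k\,d\mu$ and $f_S=1+\sum_{k\in S}\theta_k\varphi_k$.

The main example is the trigonometric system $\varphi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbb Z^d\setminus\{0\}$. Its models include all non-trivial finite-dimensional translation invariant spaces on the torus that contain the constants. The Walsh system on $\{0,1\}^d$ is another example.

Given a finite family $\mathcal S$ of models and targets $\varepsilon_S\in(0,1]$, we seek a mechanism and an estimator such that
$$\mathbb E_f\|\hat f-f\|_2^2\le\min_{S\in\mathcal S}\big\{2\|f-f_S\|_2^2+\varepsilon_S^2\big\}\quad\text{for every density }f\in\mathbb L^2(\mu).\tag{1.3}$$
Without privacy, soft thresholding achieves (1.3) with $\varepsilon_S^2\asymp|S|\log(n)/n$ whenever the family involves at most $n$ indices. Up to the logarithm, the arrangement of the models is irrelevant. Under privacy it will determine the rate.

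**Related work.** Private rates over Sobolev classes are due to [DJW18]. Cai, Chakraborty and Vuursteen [CCV25] sharpened the adaptive result of [BDKS20]. For one-shot mechanisms, $\mathbb L^2$-risk and Besov classes with $p\ge2$, adaptation replaces $n\alpha^2$ by $n\alpha^2/\log n$.

Lower bounds are known for selection among finitely many distributions [Gop+20] and for sparse means [DR19, ACST23]. Interaction is known to help for the quadratic functional [BRS23]. Closest to our problem, Acharya, Canonne, Sun and Tyagi [ACST22] found a polynomial gain from interaction for block-sparse means under information constraints. Castro and Tánczos [CT17] treated several particular support structures in adaptive sensing. The general bounds of [CR25] leave a gap given by the logarithm of the number of candidate distributions, which is polynomial in non-parametric problems. We know of no earlier characterisation for arbitrary families of models.

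**Main results.** Put $N=n\alpha^2$ and $\ell=\log N$. For a family $\mathcal S$, let $M$ be the number of models, $D$ the largest size of a model and $U$ the size of their union. Let $A_t$ be the number of $t$-element sets contained in at least one model, and define
$$\Gamma(\mathcal S)=\max_{1\le t\le D}t^2A_t^{1/t}.$$
The choices $t=1$ and $t=D$ give $\Gamma\ge\max(U,D^2)$. With $\mathcal S_\eta=\{S:\varepsilon_S\le\eta\}$ and $\Gamma(\emptyset)=0$, set
$$N_{\rm I}=\sup_{\eta>0}\frac{\Gamma(\mathcal S_\eta)}{\eta^2},\qquad N_{\rm NI}=\min\Big\{\sum_k\lambda_k:\ \sum_{k\in S}\lambda_k^{-1}\le\varepsilon_S^2\text{ for all }S\in\mathcal S\Big\}.\tag{1.4}$$
The minimum is over positive weights on the union of the models.

Our lower bounds need perturbations of the constant $1$ to be densities. Let $\beta(\mathcal S)$ be the supremum of $\mathbb E\|\sum_{k\in S}\sigma_ka_k\varphi_k\|_\infty$ over $S\in\mathcal S$ and $\sum a_k^2\le1$, where the $\sigma_k$ are independent random signs. Always $\beta\le B\sqrt D$. For the trigonometric system, the sub-Gaussian maximal inequality on a grid of polynomial size gives the Salem–Zygmund bound
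$$\beta\le C_d\sqrt{\log(2+\max|k|)},\tag{1.5}$$
the maximum being over the indices in use.

**Theorem 1.1.** *Assume (1.2), $\alpha\le1$ and $N\ge3$. There is $C=C(B)$ such that the following holds for every finite family $\mathcal S$ and all targets $\varepsilon_S\in(0,1]$.*

*(a) If $N\ge C\ell^8N_{\rm I}$, then (1.3) is attained with a sequentially interactive mechanism of at most $2+\log_2D$ rounds. If $N\ge C\ell N_{\rm NI}$, it is attained with a non-interactive mechanism.*

*(b) Suppose $\beta(\mathcal S)\max_S\varepsilon_S\le1/32$. If (1.3) is attained with any mechanism (1.1), then $N\ge10^{-4}N_{\rm I}$. If it is attained with a non-interactive mechanism, then $N\ge N_{\rm NI}/1600$.*

No bound on $M$ and no nesting of the models is required. The table gives orders of magnitude for a common target $\varepsilon$ (see Appendix C).

| Family | $\varepsilon^2N_{\rm I}$ | $\varepsilon^2N_{\rm NI}$ |
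|---|---|---|
| One model | $D^2$ | $D^2$ |
| All sets of $D$ indices among $U$ | $DU$ | $DU$ |
| All unions of $m$ blocks of a partition into equal blocks | $mU+D^2$, up to $\log U$ | $DU$ |
| Leaf sets of the full-depth binary subtrees of a complete 4-ary tree | $D^2$ | $D^3$ |

The third row covers additive densities with $m$ active variables. In the last row there are exponentially many models, yet interaction makes adaptation free up to logarithms.

Section 2 contains the lower bounds, Section 3 the mechanisms and Section 4 the upper bounds. Section 5 derives minimax rates. Most proofs are in the appendices.

**Notational conventions.** We assume (1.2), $\alpha\le1$ and $N\ge3$ throughout. We write $\|\theta_A\|^2=\sum_{k\in A}\theta_k^2$. Constants $c,C$ may change from line to line. They depend only on $B$, and in Section 5 and Appendix C also on $d$.

## 2. Lower bounds

The lower bounds use only densities that belong exactly to a model. Let $\mathcal B(S,\varepsilon)$ be the set of densities $f=f_S$ with $\|f-1\|_2\le4\varepsilon$. *Risk* always means $\mathbb E_f\|\hat f-f\|_2^2$.

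**Proposition 2.1.** *Let $\varepsilon\beta(\mathcal S)\le1/32$. Suppose that some mechanism (1.1) and some estimator have risk at most $\varepsilon^2$ on $\bigcup_{S\in\mathcal S}\mathcal B(S,\varepsilon)$. Then, with $A_0=1$,*
$$t^2A_t\le1152\,N\varepsilon^2A_{t-1},\qquad 1\le t\le D,\tag{2.1}$$
*and consequently $\Gamma(\mathcal S)\le10^4N\varepsilon^2$.*

To recover the sign of a small coefficient, a mechanism must also spend information on it when that coefficient is set to zero. Under any one density it can do so for only a short list of indices. Thus a set of $t-1$ indices has few extensions whose new sign can be recovered, and double counting gives (2.1).

The information bound is of the kind used in [BCÖ20, ACST23]. The counting resembles the one-inclusion argument of [HLW94].

**Proposition 2.2.** *Let $\beta(\mathcal S)\max_S\varepsilon_S\le1/32$. Suppose that a non-interactive mechanism admits, for each $S\in\mathcal S$, an estimator with risk at most $\varepsilon_S^2$ on $\mathcal B(S,\varepsilon_S)$. Then $N_{\rm NI}\le1600N$.*

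Theorem 1.1(b) follows from Proposition 2.2 and from Proposition 2.1 applied to $\mathcal S_\eta$. Indeed, the supremum in (1.4) is attained when $\eta$ is one of the targets.

## 3. Privacy mechanisms

Every holder answers at most one question. When asked about the index $k$, the holder releases $Z\in\{-1,1\}$ with
$$\mathbb E[Z\mid X]=\tau\varphi_k(X)/B,\qquad\tau=\tanh(\alpha/2)\ge\alpha/3.$$
This randomised response is $\alpha$-private, because $(1+\tau)/(1-\tau)=e^\alpha$. Hence both mechanisms below are $\alpha$-private.

A *probe of $k$ at precision $a\le B$* puts this question to $\lceil108B^2\ell/(\alpha a)^2\rceil$ new holders and returns $y=B\bar Z/\tau$. It is *accurate* if $|y-\theta_k|\le a$. By Hoeffding's inequality it is inaccurate with probability at most $2N^{-6}$.

**First privacy mechanism.** Let $\lambda$ attain $N_{\rm NI}$. Probe each $k\in\bigcup_SS$ at precision $(8\lambda_k)^{-1/2}$. This mechanism is non-interactive, and we call all its probes *final*.

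The second mechanism shrinks a set of candidate indices in several rounds. Its first ingredient is a covering lemma, proved by a halving argument in the spirit of [Lit88] and of the container method [BMS15]. A *library* for $\mathcal S$ is a collection of sets such that every model is contained in one of them.

**Lemma 3.1.** *For each $1\le t\le D$, the family $\mathcal S$ has a library of at most $(2U)^t$ sets, each of size at most $2\Gamma(\mathcal S)/t$.*

The second ingredient is a form of precision sampling [AKO11]. Let $V$ be a set of indices, and let $\zeta,\Lambda>0$. The *levels* are the numbers $a=B2^{-j}$, $j\ge1$, with $a^2\ge\zeta^2/|V|$. Select each pair $(a,k)$, $k\in V$, independently with probability
$$p_a=\min(1,\Lambda a^2/\zeta^2).$$
If more than $2p_a|V|$ pairs are selected at some level, abort and set all $E_k=0$. Otherwise probe $k$ at precision $a$ for each selected pair, call the result $y_{ak}$, and put
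$$E_k=\sum_{a:\,(a,k)\text{ selected}}\frac{a^2}{p_a}\mathbf 1\{|y_{ak}|\ge2a\},\qquad E(A)=\sum_{k\in A}E_k.$$
We call $E$ the $(\zeta,\Lambda)$-*sketch* of $V$. Nothing is done if $V$ is empty.

**Lemma 3.2.** *Let $|V|\le N$, $\zeta\ge1/N$ and $\Lambda\ge15\ell$. The sketch uses at most $C\ell^2\Lambda|V|/(\alpha\zeta)^2$ holders. Fix a collection of at most $e^\Lambda N^{-5}$ subsets of $V$. With probability at least $1-C\ell N^{-5}$, every set $A$ in the collection satisfies*
$$E(A)\le3\|\theta_A\|^2+\zeta^2,\qquad\|\theta_A\|^2\le72E(A)+108\zeta^2.\tag{3.1}$$

**Second privacy mechanism.** Divide the models into groups $\mathcal G=\{S:\eta/2<\varepsilon_S\le\eta\}$, $\eta=1,\frac12,\frac14,\dots$ The non-empty groups are treated in parallel, with different holders. For one group put
$$R=\max(1,\lceil\log_2D(\mathcal G)\rceil),\quad q=216R+1,\quad\zeta^2=\frac{\eta^2}{2000R},\quad t_r=\min(2^r,D(\mathcal G)).$$
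Let $\mathcal V_r$ be the library of Lemma 3.1 for $\mathcal G$ and $t_r$. Start from $V_0=\bigcup_{S\in\mathcal G}S$. In round $r=1,\dots,R$:

1. Compute the $(\zeta,\Lambda_r)$-sketch $E$ of $V_{r-1}$, where $\Lambda_r=q\log|\mathcal V_r|+15\ell$.
2. For $i=1,\dots,q$, choose $W_i\in\mathcal V_r$ to maximise the *gain* $E\big((V_{r-1}\cap W_i)\setminus\bigcup_{j<i}W_j\big)$.
3. Set $V_r=V_{r-1}\cap(W_1\cup\dots\cup W_q)$.

In round $R+1$, probe every $k\in V_R$ at precision $\eta/(8\sqrt{D(\mathcal G)})$. These are the *final* probes.

The *two-round variant* takes $R=1$ and $\mathcal V_1=\mathcal G$ instead.

From one round to the next, the bound on the logarithm of the library size doubles, while the bound on the number of candidates halves. Their product controls the cost of a round and stays of order $\Gamma(\mathcal G)$, up to logarithms.

## 4. Upper bounds for the thresholding estimator

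For each index with a final probe, take the one with the smallest precision parameter $a_k$ and call its result $y_k$. Following [Don95], define
$$\hat\theta_k=\operatorname{sign}(y_k)\min\{(|y_k|-a_k)_+,B\},\qquad\hat f=1+\sum_k\hat\theta_k\varphi_k,\tag{4.1}$$
with $\hat\theta_k=0$ for all other indices.

**Theorem 4.1.** *In each of the following cases, with $C=C(B)$ large enough, at most $n$ holders are used and the estimator (4.1) satisfies (1.3):*

*(i) the first mechanism, if $N\ge C\ell N_{\rm NI}$;*

*(ii) the second mechanism, if $N\ge C\ell^8N_{\rm I}$;*

*(iii) its two-round variant, if*
$$N\ge C\ell^3(\ell+\log M)\sup_{\eta>0}\frac{U(\mathcal S_\eta)+D(\mathcal S_\eta)^2}{\eta^2}.$$

This proves Theorem 1.1(a). The supremum in (iii) is at most $2N_{\rm I}$. Two rounds therefore reach $N_{\rm I}$, up to logarithms, when $M$ is polynomial in $N$.

## 5. Minimax rates and an elbow effect

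Suppose that $1$ and the $\varphi_k$ form a basis of $\mathbb L^2(\mu)$. For positive weights $w=(w_k)$, let $\mathcal F(w)$ be the set of densities in $\mathbb L^2(\mu)$ with $\sum w_k^2\theta_k^2\le1$.

**Corollary 5.1.** *Let $\mathcal W$ be any set of weight sequences and let $\delta\in(0,1]$. Suppose that the sets $\{k:w_k\le1/\delta\}$, $w\in\mathcal W$, form a finite family $\mathcal S$ of models. The private minimax risk over $\bigcup_{w\in\mathcal W}\mathcal F(w)$ is*

- *at most $3\delta^2$, if $N\delta^2\ge C\ell^8\Gamma(\mathcal S)$;*
- *at least $\delta^2/16$, if $N\delta^2\le10^{-3}\Gamma(\mathcal S)$ and $\delta\beta(\mathcal S)\le1/8$.*

*Proof.* For $S=\{k:w_k\le1/\delta\}$ we have
$$\mathcal B(S,\delta/4)\subset\mathcal F(w)\subset\{f:\|f-f_S\|_2\le\delta\}.\tag{5.1}$$
Apply Theorem 4.1(ii) with targets $\delta$, and Proposition 2.1 with $\varepsilon=\delta/4$. ∎

Now take the trigonometric system on the $d$-dimensional torus. For $s\in(0,\infty)^d$ and an orthonormal frame $u=(u_1,\dots,u_d)$, let $\mathcal F(s,u)$ be the class with weights $w_k=\max_i|k\cdot u_i|^{s_i}$. Its members have Sobolev smoothness $s_i$ in direction $u_i$. Put $1/\bar s=\sum_i1/s_i$, $s_*=\min_is_i$ and
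$$\kappa_0=\frac2{\bar s},\qquad\kappa_{\rm I}=\max\Big(\frac2{\bar s},\frac d{s_*}\Big),\qquad\kappa_{\rm NI}=\frac1{\bar s}+\frac d{s_*}.$$

**Theorem 5.2.** *Fix $d$ and $s$, and let $N\to\infty$ with $\alpha\le1$. Up to powers of $\log N$, the private minimax risk is $N^{-2/(2+\kappa)}$, where*

- *$\kappa=\kappa_0$ over $\mathcal F(s,u)$ with known $u$, with or without interaction;*
- *$\kappa=\kappa_{\rm I}$ over $\bigcup_u\mathcal F(s,u)$, if all mechanisms are allowed;*
- *$\kappa=\kappa_{\rm NI}$ over $\bigcup_u\mathcal F(s,u)$, for non-interactive mechanisms.*

*The lower bounds hold without logarithms. The last two upper bounds are attained by procedures that depend on neither $s$ nor $u$. Two rounds give risk at most $3(C\ell^4/N)^{2/(2+\kappa_{\rm I})}$, and one round gives risk at most $3(C\ell^2/N)^{2/(2+\kappa_{\rm NI})}$.*

Unless all $s_i$ are equal, $\kappa_{\rm NI}>\kappa_{\rm I}$, so interaction improves the rate by a power of $N$.

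The interactive rate has an elbow at $d/s_*=2/\bar s$. Below it, and always when $d=2$, ignorance of the axes costs at most logarithms. Above it, every mechanism loses a power of $N$. For $s=(1,8,8)$, the three rates are $N^{-4/9}$, $N^{-2/5}$ and $N^{-8/25}$.

## 6. Discussion

No polynomial loss appears in [BDKS20] because wavelets are localised. The proof of Lemma A.1 bounds the information on a single coefficient by $9N\|\varphi_k\|_1^2$, which is of order $N2^{-j}$ for a wavelet of level $j$. The adaptive mechanism of [BDKS20] reaches this precision at all the coefficients it releases, up to logarithms. In a bounded system, by contrast, the coefficients compete for one budget.

Our results also mark a limit of the analogy with inverse problems. A non-interactive mechanism has a fixed information profile $(\lambda_k)$ with $\sum\lambda_k\lesssim N$, which plays the role of the spectrum of $K^*K$ for a forward operator $K$. The one-round procedure of Theorem 5.2 uses $\lambda_k\propto|k|^{-d}$. This is ill-posedness $d/2$, the value of [BDKS20] when $d=1$. For every anisotropic $s$ with unknown axes, that profile is optimal up to logarithms without interaction, and two rounds beat it by a power of $N$.

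For a common target, $\varepsilon^2N_{\rm NI}\le DU\le(\varepsilon^2N_{\rm I})^{3/2}$. The tree example shows that the exponent $3/2$ cannot be lowered.

We have not determined the exact logarithmic factors, nor the number of rounds needed for exponentially large families. Large $\alpha$, and models drawn from different bases, are not covered.

## Appendix A. Proofs of the lower bounds

**Lemma A.1.** *For every mechanism (1.1) and every density $g$, there are numbers $I_k(g)\ge0$ with the following properties.*

*(i) $\sum_kI_k(g)\le9N$.*

*(ii) If $g\pm a\varphi_k$ are densities and $a^2I_k(g)\le1/4$, then every statistic $Y$ satisfies*
$$\mathbb E_{g+a\varphi_k}(Y-a)^2+\mathbb E_{g-a\varphi_k}(Y+a)^2\ge a^2.$$

*(iii) If the mechanism is non-interactive, then $I_k(g)\le eI_k(1)$.*

*Proof.* The law $P_g$ of the transcript has $\nu$-density $\prod_i\int q_i(z,\cdot)g\,d\mu$. Put
$$v_{ik}(z)=\frac{\int q_i(z,\cdot)\varphi_k\,d\mu}{\int q_i(z,\cdot)g\,d\mu},\qquad I_k(g)=e^\alpha\sum_i\mathbb E_gv_{ik}^2.$$

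(i) Since $\varphi_k$ has mean zero, $v_{ik}(z)$ is the $k$-th coefficient of the function $q_i(z,\cdot)/\int q_ig\,d\mu-1$. This function is bounded by $e^\alpha-1$. Bessel's inequality gives $\sum_kI_k(g)\le ne^\alpha(e^\alpha-1)^2\le9N$.

(ii) Let $P_\pm$ be the laws under $g\pm a\varphi_k$. Then $dP_\pm/dP_g=\prod_i(1\pm av_{ik})$. Both numbers $1\pm av_{ik}$ are at least $e^{-\alpha}$, and one of them is at least $1$. Hence $1-a^2v_{ik}^2\ge e^{-\alpha}$. Using $-\log(1-x)\le x/(1-x)$, we get
$$\mathrm{KL}(P_g,P_+)+\mathrm{KL}(P_g,P_-)=-\sum_i\mathbb E_g\log(1-a^2v_{ik}^2)\le a^2I_k(g).$$
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_+,P_-)\le(a^2I_k(g))^{1/2}\le1/2$. Now integrate $(Y-a)^2+(Y+a)^2\ge2a^2$ against $P_+\wedge P_-$.

(iii) Given $\omega$, let $q_i$ be the density of $Z_i$ with respect to a measure $\nu_i$. Then
$$\mathbb E_g[v_{ik}^2\mid\omega]=\int\frac{(\int q_i\varphi_k\,d\mu)^2}{\int q_ig\,d\mu}\,d\nu_i,$$
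and $\int q_ig\,d\mu\ge e^{-\alpha}\int q_i\,d\mu$. ∎

Below, $\hat\theta_k$ denotes the $k$-th coefficient of the given estimator.

**Proof of Proposition 2.1.** Fix $t$ and put $a=4\varepsilon/\sqrt t$. For a $t$-set $T$ contained in a model and $\sigma\in\{\pm1\}^T$, let
$$f_{T,\sigma}=1+a\sum_{k\in T}\sigma_k\varphi_k.$$
If this function is non-negative, it belongs to one of the sets $\mathcal B(S,\varepsilon)$. By Markov's inequality, for each $T$ this fails for a fraction at most $4\varepsilon\beta\le1/8$ of the sign vectors.

There are $t2^tA_t$ triples $(T,\sigma,k)$ with $k\in T$. Call a triple *admissible* if $f_{T,\sigma}$ is a density and remains one when $\sigma_k$ is flipped. At least three quarters of the triples are admissible.

For an admissible triple, the midpoint $g=f_{T,\sigma}-a\sigma_k\varphi_k$ is a density. Call the triple *visible* if $a^2I_k(g)>1/4$, and *hidden* otherwise.

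Flipping $\sigma_k$ pairs up the hidden triples. By Lemma A.1(ii), Bessel's inequality and the assumed risk bound,
$$\frac{a^2}2\,\#\{\text{hidden}\}\le\sum_{\text{hidden}}\mathbb E_{f_{T,\sigma}}(\hat\theta_k-a\sigma_k)^2\le2^tA_t\varepsilon^2.$$
So at most one eighth of all triples are hidden, and at least half are visible.

On the other hand, $g$ is determined by $T\setminus\{k\}$ and the signs on this set. There are at most $2^{t-1}A_{t-1}$ such choices. Given $g$, Lemma A.1(i) leaves at most $36Na^2$ indices $k$ with $a^2I_k(g)>1/4$, and there are two values of $\sigma_k$. Therefore
$$\tfrac12t2^tA_t\le\#\{\text{visible}\}\le36Na^2\,2^tA_{t-1},$$
which is (2.1).

Iterating gives $A_t\le(1152N\varepsilon^2)^t/(t!)^2$. Since $t!\ge(t/e)^t$, we conclude that $t^2A_t^{1/t}\le1152e^2N\varepsilon^2\le10^4N\varepsilon^2$. ∎

**Proof of Proposition 2.2.** On the union of the models put $\lambda_k=eI_k(1)+N/(2U)$. By Lemma A.1, $\sum\lambda_k\le25N$ and $I_k(g)\le\lambda_k$ for every density $g$.

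Suppose that $\sum_{k\in S}\lambda_k^{-1}>64\varepsilon_S^2$ for some $S$. Choose $0<a_k\le(4\lambda_k)^{-1/2}$ with $\sum_{k\in S}a_k^2=16\varepsilon_S^2$, and let $f_\sigma=1+\sum_{k\in S}\sigma_ka_k\varphi_k$.

As above, for each $k$ at least three quarters of the sign vectors give a density both before and after flipping $\sigma_k$. Lemma A.1(ii) applies to every such pair. Hence
$$\varepsilon_S^2\ge2^{-|S|}\sum_{\sigma:\,f_\sigma\ge0}\ \sum_{k\in S}\mathbb E_{f_\sigma}(\hat\theta_k-\sigma_ka_k)^2\ge\frac38\sum_{k\in S}a_k^2=6\varepsilon_S^2,$$
a contradiction. So $64\lambda$ is feasible in (1.4), and $N_{\rm NI}\le1600N$. ∎

## Appendix B. Proofs of the upper bounds

**Proof of Lemma 3.1.** Let $\Omega$ be the set of ordered $t$-tuples of distinct indices lying in a common model. Put $v=tA_t^{1/t}$, so that $t\le v\le\Gamma/t$ and $|\Omega|=t!A_t\le v^t$.

For a sequence $x$ of indices, let $c(x)$ count the tuples of $\Omega$ that begin with $x$. If $x$ has length less than $t$ and $c(x)>0$, put
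$$W(x)=\{\text{entries of }x\}\cup\{k:c(x,k)\ge c(x)/v\}.$$
Since $\sum_kc(x,k)=c(x)$, we have $|W(x)|\le t+v\le2v$.

Take as library all sets $W(x)$ and all models with fewer than $t$ elements. There are at most $2tU^{t-1}\le(2U)^t$ of them.

Suppose that a model $S$ with $|S|\ge t$ lies in no $W(x)$. Starting from the empty sequence, repeatedly append an element of $S\setminus W(x)$ to $x$. The entries of $x$ are distinct elements of $S$, so $c(x)\ge1$ throughout. Each step divides $c(x)$ by more than $v$. After $t$ steps, $1\le c(x)<|\Omega|/v^t\le1$, which is impossible. ∎

**Proof of Lemma 3.2.** There are at most $C\ell$ levels. Level $a$ uses at most
$$2p_a|V|\cdot\frac{C\ell}{(\alpha a)^2}\le\frac{C\ell\Lambda|V|}{(\alpha\zeta)^2}$$
holders. If $p_a<1$, then $p_a|V|\ge\Lambda$. By Chernoff's bound, the probability of aborting is at most $C\ell e^{-\Lambda/3}\le C\ell N^{-5}$. It thus suffices to analyse the sketch without the abort rule.

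Generate the results $y_{ak}$ for all pairs in advance, independently of the selection. This does not change the law of $E$. With probability at least $1-C\ell N^{-5}$ they are all accurate. Condition on such values, and put
$$m_k=\sum_aa^2\mathbf 1\{|y_{ak}|\ge2a\},\qquad m(A)=\sum_{k\in A}m_k.$$

Only levels $a\le|\theta_k|$ contribute, so $m_k\le\frac43\theta_k^2$. If $|\theta_k|\ge6\zeta/\sqrt{|V|}$, there is a level in $(|\theta_k|/6,|\theta_k|/3]$, and it contributes. Thus $m_k\ge\theta_k^2/36-\zeta^2/|V|$ for every $k$, and
$$\|\theta_A\|^2/36-\zeta^2\le m(A)\le\tfrac43\|\theta_A\|^2.\tag{B.1}$$

Now $E(A)$ has mean $m(A)$ and is a sum of independent non-negative terms. Each term $Y$ is either deterministic or bounded by $h=\zeta^2/\Lambda$. In both cases
$$\mathbb Ee^{Y/h}\le e^{2\mathbb EY/h},\qquad\mathbb Ee^{-Y/h}\le e^{-\mathbb EY/(2h)}.$$
By Markov's inequality, $m(A)/2-\zeta^2\le E(A)\le2m(A)+\zeta^2$ with probability at least $1-2e^{-\Lambda}$. A union bound and (B.1) give (3.1). ∎

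**Proof of Theorem 4.1.** Each of the three conditions implies that $N$ exceeds a large constant, that $U\le N$, and that $\varepsilon_S^2\ge1/N$ for all $S$. In particular there are at most $C\ell$ groups, $R$ and $q$ are at most $C\ell$, and Lemma 3.2 applies to every sketch.

*Step 1: number of holders.* Define the *cost* as $\alpha^2$ times the number of holders used. It must not exceed $N$. In case (i), $\lambda_k\ge1$ for all $k$, and the cost is at most $C\ell N_{\rm NI}$.

In case (ii), fix a group. Then $\Gamma(\mathcal G)\le\Gamma(\mathcal S_\eta)\le\eta^2N_{\rm I}$. Lemma 3.1 and the bound $|V_0|\le\Gamma(\mathcal G)$ give
$$|V_r|\le2q\Gamma(\mathcal G)/t_r\quad(0\le r\le R),\qquad\Lambda_r\le Cq\ell t_r\quad(1\le r\le R).$$
Since $t_r\le2t_{r-1}$, round $r$ costs at most
$$C\ell^2\Lambda_r|V_{r-1}|/\zeta^2\le C\ell^3q^2R\,N_{\rm I}\le C\ell^6N_{\rm I}.$$
Since $t_R=D(\mathcal G)$, the final round costs at most $C\ell|V_R|D(\mathcal G)/\eta^2\le C\ell^2N_{\rm I}$. Summing over rounds and groups gives $C\ell^8N_{\rm I}$.

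In case (iii), $q=217$ and $|V_1|\le217D(\mathcal G)$. A group costs at most
$$C\{\ell^2(\ell+\log M)U(\mathcal G)+\ell D(\mathcal G)^2\}/\eta^2,$$
and we sum over the groups.

*Step 2: thresholding.* Fix $f$ and $S\in\mathcal S$, and put $b=\|f-f_S\|_2$. All final probes are accurate with probability at least $1-C\ell N^{-5}$. On this event, $|\hat\theta_k-\theta_k|\le|\theta_k|$ for every $k$, and $|\hat\theta_k-\theta_k|\le2a_k$ for every index with a final probe.

In case (i) it follows that
$$\|\hat f-f\|_2^2\le b^2+4\sum_{k\in S}a_k^2\le b^2+\varepsilon_S^2/2.$$
In cases (ii) and (iii), using the group that contains $S$,
$$\|\hat f-f\|_2^2\le b^2+\|\theta_{S\setminus V_R}\|^2+\eta^2/16.\tag{B.2}$$

*Step 3: coefficients lost in the search.* Condition on the past before round $r$. Write $V=V_{r-1}$ and $L_r=(S\cap V)\setminus V_r$.

Some member of $\mathcal V_r$ contains $S$. Hence the first gain is at least $E(S\cap V)$, and each of the other $q-1$ gains is at least $E(L_r)$. The gains sum to at most $E(V)$. Therefore
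$$E(L_r)\le E(V\setminus S)/(q-1).$$

The set $L_r$ is one of at most $|\mathcal V_r|^q$ sets determined before the sketch is drawn. Apply Lemma 3.2 to these sets and to $V\setminus S$. Since $\|\theta_{V\setminus S}\|\le b$, with probability at least $1-C\ell N^{-5}$,
$$\|\theta_{L_r}\|^2\le\frac{72(3b^2+\zeta^2)}{216R}+108\zeta^2\le\frac{b^2}R+109\zeta^2.$$

The sets $L_1,\dots,L_R$ partition $S\setminus V_R$. Summing gives $\|\theta_{S\setminus V_R}\|^2\le b^2+\eta^2/16$. Since $\eta<2\varepsilon_S$, the right-hand side of (B.2) is at most $2b^2+\varepsilon_S^2/2$.

*Step 4: the exceptional event.* Its probability is at most $C\ell^2N^{-5}\le N^{-4}$. We always have $\|\hat f-f\|_2^2\le b^2+4B^2U$. Hence the risk is at most
$$2b^2+\varepsilon_S^2/2+4B^2N^{-3}\le2b^2+\varepsilon_S^2.$$
This holds for every $S$, which is (1.3). ∎

## Appendix C. Proofs for the examples

For a common target $\varepsilon$, the choice $\lambda_k=D/\varepsilon^2$ shows that $\varepsilon^2N_{\rm NI}\le DU$.

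Conversely, let $T$ be a random set that is always contained in a model. Suppose that $|T|\ge h$ and that $\mathbb P(k\in T)\le p$ for all $k$. For feasible $\lambda$, the Cauchy–Schwarz inequality gives $\sum_{k\in T}\lambda_k\ge h^2/\varepsilon^2$. Taking expectations,
$$\varepsilon^2N_{\rm NI}\ge h^2/p.\tag{C.1}$$

**The table.** In each row, a uniformly random model has $h=D$ and $p=D/U$. So $\varepsilon^2N_{\rm NI}=DU$.

A library of $M'$ sets of size at most $v$ gives $A_t\le M'(ev/t)^t$, that is,
$$t^2A_t^{1/t}\le e\,t\,v\,(M')^{1/t}.\tag{C.2}$$
With the union as the only set, $\Gamma\le eDU$. This settles the first row. It also settles the second, where $A_D\ge(U/D)^D$.

In the third row, $A_m\ge(U/m)^m$ gives $\Gamma\ge\max(mU,D^2)$. For the upper bound, use the union when $t\le\log M$ and the family itself otherwise. Since $\log M\le m\log U$, we get $\Gamma\le\max(emU\log U,e^2D^2)$.

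In the fourth row, $U=D^2$. Fixing the first $j$ generations of the subtree gives a library of at most $6^{2^j}$ sets of size $U2^{-j}$. For $2^j\le t<2^{j+1}$, the right-hand side of (C.2) is at most $12eU$.

**Proof of Theorem 5.2.** For $\delta\le1$ put $r_i=\delta^{-1/s_i}$. The model in (5.1) is the box
$$S(s,u,\delta)=\{k\ne0:|k\cdot u_i|\le r_i\text{ for all }i\}.$$
Comparing lattice points with unit cubes gives
$$|S|\le C\delta^{-1/\bar s},\qquad\max_{k\in S}|k|^d\le C\delta^{-d/s_*}.\tag{C.3}$$

*Lower bounds.* Assume $s_1=s_*$, and let $\delta$ be small, depending on $s$. By (1.5), $\delta\beta\le1/8$. Each box contains
$$T_u=\{k\in S(s,u,\delta):k\cdot u_1\ge r_1/2\},$$
which has at least $c\delta^{-1/\bar s}$ elements. So a single box has $\Gamma\ge c\delta^{-\kappa_0}$.

The union over $u$ contains every $k$ with $0<|k|\le r_1$, as the choice $u_1=k/|k|$ shows. The family of all these boxes therefore has $\Gamma\ge\max(U,D^2)\ge c\delta^{-\kappa_{\rm I}}$.

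Now let $u$ be Haar distributed. For fixed $k$, the vector $\xi=(k\cdot u_i/|k|)_i$ is uniform on the sphere. The event $k\in T_u$ forces $\xi_1\ge1/(2\sqrt d)$ and $|\xi_i|\le2r_i/r_1$ for $i\ge2$. Its probability is thus at most
$$C\prod_{i\ge2}\frac{r_i}{r_1}=C\delta^{d/s_*-1/\bar s}.$$
By (C.1), $\varepsilon^2N_{\rm NI}\ge c\delta^{-\kappa_{\rm NI}}$.

By (5.1) and Propositions 2.1 and 2.2, a risk of at most $\delta^2/16$ requires $N\ge c\delta^{-2-\kappa}$ in each of the three cases. Taking $\delta=(c/(2N))^{1/(2+\kappa)}$ proves the lower bounds.

*Upper bounds.* For known $u$, apply Theorem 4.1(i) to one box, for which $N_{\rm NI}\le C\delta^{-2-\kappa_0}$.

For the adaptive procedures, let $\gamma\in[1/N,1]$ and $\delta_s=\gamma^{1/(2+\kappa)}$, so that $\delta_s^{-\kappa}=\delta_s^2/\gamma$. Let $\mathcal S$ consist of all boxes $S(s,u,\delta_s)$. Let $\varepsilon_S\ge\sqrt\gamma$ be the infimum of $\delta_s$ over the pairs $(s,u)$ that produce $S$.

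By (C.3), all indices in use satisfy $|k|^d\le CN$, so $\mathcal S$ is finite. Each box is cut out by $2d$ half-spaces, so Sauer's lemma gives $\log M\le C\ell$.

For $\kappa=\kappa_{\rm I}$, (C.3) bounds both $|S|^2$ and $\max_{k\in S}|k|^d$ by $C\varepsilon_S^2/\gamma$. Hence
$$U(\mathcal S_\eta)+D(\mathcal S_\eta)^2\le C\eta^2/\gamma.$$
Theorem 4.1(iii) applies with $\gamma=C_1\ell^4/N$ and $C_1$ large.

For $\kappa=\kappa_{\rm NI}$, (C.3) gives $\sum_{k\in S}|k|^d\le C_2\varepsilon_S^2/\gamma$. The weights $\lambda_k=C_2/(\gamma|k|^d)$ are therefore feasible, and their sum is at most $C\ell/\gamma$. Theorem 4.1(i) applies with $\gamma=C_1\ell^2/N$. Its proof works for any feasible weights, so these weights may be used directly.

In both cases, (1.3) and (5.1) bound the risk on $\mathcal F(s,u)$ by $3\delta_s^2$. ∎
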